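# Lossy Compression with Non-Causal Actions: The Single-Letter Bound Is Exact for Binary Outputs but Not in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** An action encoder observes a memoryless state non-causally and drives a noisy channel whose output is then compressed. Zhao, Chia and Weissman found the minimum rate for lossless reconstruction and gave a single-letter upper bound for lossy reconstruction. We study the lossy problem when any side information is available to both the compressor and the decoder. For finite alphabets, we show that the bound is exact whenever the output is binary, for every cost and distortion measure. This follows from a theorem that also contains the lossless formula. For $q$ output letters, the bound exceeds the optimal rate by at most $\frac12\log q$, and by at most one bit under Hamming distortion. For other distortion measures the excess can be $(\frac14-o(1))\log q$, and every fixed multi-letter version of the bound can be loose by an arbitrarily large factor. We also determine the optimal rate for linear Gaussian systems with quadratic cost and distortion.

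## I. Introduction

Consider a source that may be altered, at a cost, before it is described. An action encoder sees the whole state sequence $S^n$ and chooses actions $A^n$. The actions take effect through a noisy channel $p(y|a,s)$, and the output $Y^n$ must be conveyed to a decoder that holds side information $Z^n$. Zhao, Chia and Weissman [1] introduced this model. Their main theorem states that the least rate for lossless reconstruction is

$$\min\; I(V;S|Z)+H(Y|V,Z), \tag{1}$$

where $V$ is an auxiliary variable of Gel'fand–Pinsker type [2] and the minimum is subject to the cost constraint.

What replaces (1) when the decoder needs only an approximation $\hat Y^n$? The natural candidate is

$$\min\; I(V;S|Z)+I(Y;\hat Y|V,Z), \tag{2}$$

which is achievable when the compressor also knows $Z^n$ [1, Theorem 4]. The lossy converse in [1] covers only causal state knowledge. The same question arises in the earlier work of Palaiyanur, Chang and Sahai on a helpful switcher [3, Section V]. They solve the case where state and action determine the output, and they leave the noisy case open. We know of no later solution.

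We extend the formula (1) to lossy reconstruction and show where the extension breaks down. Side information is available at both ends throughout.

- For finite alphabets, (2) is the optimal rate whenever $Y$ is binary. More generally, we find the optimal rate when an arbitrary part of $Y$ must be recovered exactly and that part leaves at most two possibilities for $Y$ (Theorem 1). The formula (1) is a special case.
- For all finite alphabets, (2) is within $\frac12\log|\mathcal Y|$ of the optimal rate. Under Hamming distortion it is within one bit (Theorem 2).
- The logarithmic order cannot be improved, and no fixed multi-letter version of (2) is always optimal, even up to a constant factor (Theorem 3).
- For linear Gaussian systems with quadratic cost and distortion, (2) is optimal (Theorem 4).

Our finite-alphabet converse applies the telescoping argument of [1] to an artificial output. Artificial outputs are a familiar device in converses [4], [5]. Here the channel that produces each artificial symbol depends on earlier artificial symbols and on future states. We build it from a D-norm, a notion from extreme value theory [6], [7]. Multi-letter gains have recently been found in other problems, notably over Marton's inner bound [8]. Our example uses a different, combinatorial construction.

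Section II gives the definitions. Section III proves Theorems 1 and 2, Section IV gives the counterexample, and Section V treats the Gaussian case. We conclude in Section VI.

## II. Definitions

Logarithms are to base 2, and all alphabets are finite except in Section V. The pairs $(S_i,Z_i)$ are i.i.d. with law $p(s,z)$. Given $(S^n,Z^n,A^n)$, the output has law $\prod_i p(y_i|a_i,s_i)$. The cost $\Lambda(a,s,y)$ and the distortion $d(y,\hat y)$ are finite and nonnegative.

### A. Codes

To treat lossless and lossy reconstruction together, fix a function $g$ on $\mathcal Y$. The decoder must recover $G_i=g(Y_i)$ exactly. We call the level sets of $g$ *cells* and write $q$ for the size of the largest cell.

An $(n,2^{nR})$ code consists of

- an action encoder that maps $S^n$ to $A^n$;
- a compressor that maps $(Y^n,Z^n)$ to $M\in[1:2^{nR}]$;
- a decoder that maps $(M,Z^n)$ to $(\hat G^n,\hat Y^n)$.

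Its cost is $B_n=\frac1n\sum_i \mathrm E\Lambda(A_i,S_i,Y_i)$ and its distortion is $D_n=\frac1n\sum_i\mathrm E d(Y_i,\hat Y_i)$. The *rate-cost-distortion function* $R(B,D)$ is the infimum of the rates of code sequences that satisfy

$$\Pr(\hat G^n\ne G^n)\to0,\qquad \limsup B_n\le B,\qquad \limsup D_n\le D.$$

Taking $g(y)=y$ and $d=0$ gives the lossless problem of [1], with $q=1$. Taking $g$ constant gives its lossy problem, with $q=|\mathcal Y|$.

### B. The single-letter expression

A joint law is *admissible* if it has the form

$$p(s,z)\,p(v,a|s)\,p(y|a,s)\,p(\hat y|y,v,z).$$

Its *rate* is

$$\rho=I(V;S|Z)+H(G|V,Z)+I(Y;\hat Y|G,V,Z)=I(V;S|Z)+I(Y;G,\hat Y|V,Z).$$

Minimizing over admissible laws, with $\min\emptyset=\infty$, define

$$R_1(B,D)=\min\{\rho:\ \mathrm E\Lambda\le B,\ \mathrm Ed\le D\},\qquad J(\lambda,\mu)=\min\{\rho+\lambda\mathrm Ed+\mu\mathrm E\Lambda\}.$$

The $j$-letter version $R_j$ is $1/j$ times the function $R_1$ of the $j$-fold product system, with cost and distortion averaged over the $j$ letters.

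**Lemma 1.** *The minima are attained, and one may take $a=f(s,v)$ and $|\mathcal V|\le|\mathcal S|+2$. Moreover,*

$$R_1(B,D)=\sup_{\lambda>0,\ \mu\ge0}\{J(\lambda,\mu)-\lambda D-\mu B\}. \tag{3}$$

*Proof.* See Appendix A.

## III. Finite alphabets

### A. Exact and approximate characterizations

**Theorem 1 (Cells of size at most two).** *If $q\le2$, then for every source, channel, cost and distortion measure, and all $B,D$,*

$$R(B,D)=\min\ I(V;S|Z)+H(G|V,Z)+I(Y;\hat Y|G,V,Z).$$

*The minimum is over laws $p(s,z)p(v|s)1_{\{a=f(s,v)\}}p(y|a,s)p(\hat y|y,v,z)$ with $\mathrm E\Lambda\le B$, $\mathrm Ed\le D$ and $|\mathcal V|\le|\mathcal S|+2$.*

**Corollary 1 (Binary output).** *If $|\mathcal Y|=2$ and $g$ is constant, then $R(B,D)$ equals (2). The state, action, side information and reconstruction alphabets may be any finite sets.*

**Theorem 2 (Cells of any size).** *For every finite system and all $B,D$,*

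$$R_1(B,D)-\tfrac12\log q\ \le\ R(B,D)\ \le\ R_1(B,D).$$

*If $\hat{\mathcal Y}=\mathcal Y$ and $d$ is Hamming distortion, then also $R(B,D)\ge R_1(B,D)-1$.*

*Remarks*

- For $g(y)=y$ and $d=0$, both theorems reduce to (1).
- The lower bounds remain valid if only the decoder knows $Z^n$. In the lossless case, [1] also achieves (1) under that restriction. We make no such achievability claim in the lossy case.

### B. Proof of achievability for Theorems 1 and 2

The scheme is essentially that of [1, Theorem 4]. We give a version, based on the likelihood encoder [9], that includes $G$ and also applies in Section V. Fix an admissible law with $a=f(s,v)$, let $C=(G,\hat Y)$, and let $\delta>0$.

*Codebook generation*

- Draw $2^{n(I(V;S)+\delta)}$ words $v^n(l)$ i.i.d. from $p(v)$.
- For each $l$ and $z^n$, draw $2^{n(I(Y;C|V,Z)+\delta)}$ words $c^n$ from $\prod_i p(c_i|v_i(l),z_i)$.
- Let $\mathcal L(z^n)$ be the list of those $l$ for which the information density of $(v^n(l),z^n)$ is at least $n(I(V;Z)-\delta)$.

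*Encoding and decoding*

- The action encoder draws an index $L$ from its posterior given $S^n$. The posterior is computed as if $L$ were uniform and $S^n$ were the output of $p(s|v)$ with input $v^n(L)$. It then sets $A_i=f(S_i,v_i(L))$.
- If $|\mathcal L(Z^n)|\le2^{n(I(V;S|Z)+3\delta)}$, the compressor searches the words $c^n$ attached to the list. It sends the position of one whose first component is $G^n$ and whose distortion is at most $\mathrm Ed+\delta$. This takes rate $\rho+4\delta$.
- The decoder knows the list and outputs the indicated word.

*Analysis of probability of error*

The soft covering lemma [10] states that, for a random codebook of rate above $I(V;S)$, the output of $p(s|v)$ under a uniform codeword approaches the i.i.d. law in expected total variation. Hence the law of $(v^n(L),S^n,Z^n,A^n,Y^n)$ approaches the i.i.d. law.

With probability tending to one, therefore, $L\in\mathcal L(Z^n)$ and the cost is at most $\mathrm E\Lambda+\delta$. By the covering step of the rate-distortion theorem, a suitable word is attached to $(L,Z^n)$, again with probability tending to one.

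The codebook is independent of $Z^n$, so each index belongs to the list with probability at most $2^{-n(I(V;Z)-\delta)}$. The expected list size is thus at most $2^{n(I(V;S|Z)+2\delta)}$. By Markov's inequality, the list is too long with vanishing probability.

Fix the codebook and the encoder's random seed so that the total failure probability vanishes. Cost and distortion are bounded, so letting $\delta\to0$ gives $R\le R_1$. ∎

### C. Proof of converse for Theorems 1 and 2

Fix $\lambda>0$ and put $K(y,\hat y)=2^{-\lambda d(y,\hat y)}$. For a real function $h$ on a cell, define the *covering norm*

$$N(h)=\min\Big\{\sum_{\hat y}\pi(\hat y):\ \pi\ge0,\ \sum_{\hat y}\pi(\hat y)K(y,\hat y)\ge|h(y)|\ \text{ for all $y$ in the cell}\Big\}.$$

This is a norm, it is nondecreasing in each $|h(y)|$, and $N(K(\cdot,\hat y))\le1$ for every $\hat y$. We compare it with norms of the form

$$N_0(h)=\sum_{u\in\mathcal U}\max_y\ \beta_u(y)|h(y)|,\qquad \mathcal U\text{ finite},\quad \beta_u(y)\ge0. \tag{4}$$

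Up to scaling of the coordinates, these are the D-norms with finitely supported generators [7].

**Lemma 2.** *On each cell there is a norm (4) with $N_0\le N\le2^\gamma N_0$, where one may take*

1. *$\gamma=0$ if $q\le2$;*
2. *any $\gamma>\frac12\log q$ in general;*
3. *$\gamma=1$ for Hamming distortion.*

*Proof.* See Appendix B.

Fix such norms. Padding with zeros lets us use the same set $\mathcal U$ for all cells, so that $\beta_u(y)$ is defined on all of $\mathcal Y$. It suffices to prove $R(B,D)\ge J(\lambda,\mu)-\lambda D-\mu B-\gamma$ for every $\mu\ge0$, since (3) then gives both theorems.

For a pmf $P$ on a cell and $Y\sim P$, let

$$\Psi(P)=\min_{p(\hat y|y)}\{I(Y;\hat Y)+\lambda\mathrm Ed(Y,\hat Y)\}.$$

The next lemma bounds this lossy quantity in terms of an entropy.

**Lemma 3.** *For every such $P$ there is a channel $T_P(u|y)$ under which $\beta_U(Y)>0$ almost surely and*

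$$H(U)+\mathrm E\log\beta_U(Y)\ge\Psi(P)-\gamma.$$

*Proof.* Maximize $\sum_{y:P(y)>0}P(y)\ln h(y)-N_0(h)$ over functions $h$ that are positive on the support of $P$ and zero elsewhere. A maximizer $h$ exists because $N_0$ is a norm.

At $h$, the vector $(P(y)/h(y))_y$ is a subgradient of $N_0$ restricted to the support. Since $N_0$ is a sum of maxima of linear functions there, we can find pmfs $\theta_u$, each supported on the maximizers of $\beta_u(y)h(y)$, such that

$$P(y)/h(y)=\sum_u\theta_u(y)\beta_u(y).$$

Set $p(u,y)=\theta_u(y)\beta_u(y)h(y)$. Its $Y$-marginal is $P$, so it defines a channel $T_P$. Its $U$-marginal is $p(u)=\max_y\beta_u(y)h(y)$. Thus $p(U)=\beta_U(Y)h(Y)$ almost surely, and

$$H(U)+\mathrm E\log\beta_U(Y)=-\mathrm E\log h(Y).$$

Also $N_0(h)=\sum_up(u)=1$, so $N(h)\le2^\gamma$. Some pmf $\pi$ therefore satisfies $\sum_{\hat y}\pi(\hat y)K(y,\hat y)\ge2^{-\gamma}h(y)$ on the cell. Use the test channel $p(\hat y|y)\propto\pi(\hat y)K(y,\hat y)$ and the bound $I(Y;\hat Y)\le\mathrm E\log[p(\hat Y|Y)/\pi(\hat Y)]$. This gives

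$$\Psi(P)\le-\mathrm E\log\sum_{\hat y}\pi(\hat y)K(Y,\hat y)\le\gamma-\mathrm E\log h(Y).\qquad∎$$

Now take a sequence of codes of rate $R$ that achieves $(B,D)$.

*Construction of the artificial output.* We generate $U_1,\dots,U_n$ in order. Suppose $U^{i-1}$ has been defined, and put

$$V_i=(U^{i-1},G^{i-1},Z^{i-1},S_{i+1}^n).$$

Let $P_i$ be the conditional law of $Y_i$ given $(V_i,G_i,Z_i)$. It is a random pmf on the cell labeled $G_i$. Draw $U_i$ from $T_{P_i}(\cdot|Y_i)$ using fresh randomness. This leaves the joint law of the variables of the code unchanged.

By induction, $V_i$ is a function of $(S^n,Y^{i-1},Z^{i-1})$ and of randomness independent of the code. Given $(S^n,A_i,Y^{i-1},Z^{i-1})$, the pair $(Y_i,Z_i)$ has law $p(y|A_i,S_i)p(z|S_i)$. Consequently,

$$(S_i,Z_i,V_i,A_i,Y_i)\sim p(s,z)\,p_i(v,a|s)\,p(y|a,s). \tag{5}$$

*Upper bound on its entropy.* For a cell label $j$, define

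$$Q(u|j,\hat y)=\max_{y:\,g(y)=j}\beta_u(y)K(y,\hat y).$$

On that cell, $\sum_uQ(u|j,\hat y)=N_0(K(\cdot,\hat y))\le1$. Therefore

$$H(U_i|G_i,\hat Y_i)\le-\mathrm E\log Q(U_i|G_i,\hat Y_i)\le\lambda\mathrm Ed(Y_i,\hat Y_i)-\mathrm E\log\beta_{U_i}(Y_i).$$

Both $\hat G^n$ and $\hat Y^n$ are functions of $(M,Z^n)$. By Fano's inequality, for some $\epsilon_n\to0$,

$$\begin{aligned}H(U^n,G^n|Z^n)&\le H(M)+H(G^n|M,Z^n)+\sum_iH(U_i|G_i,\hat Y_i)\\&\le n(R+\epsilon_n+\lambda D_n)-\sum_i\mathrm E\log\beta_{U_i}(Y_i).\end{aligned} \tag{6}$$

*Expansion of its entropy.* Write $O_i=(U_i,G_i,Z_i)$, so that $V_i=(O^{i-1},S_{i+1}^n)$. Telescoping gives

$$H(O^n)-H(S^n)=\sum_i\big[H(O^i,S_{i+1}^n)-H(O^{i-1},S_i^n)\big]=\sum_i\big[H(O_i|V_i)-H(S_i|V_i)\big].$$

The source is i.i.d., and (5) implies $I(V_i;S_i)-I(V_i;Z_i)=I(V_i;S_i|Z_i)$. Hence

$$H(U^n,G^n|Z^n)=\sum_i\big[I(V_i;S_i|Z_i)+H(G_i|V_i,Z_i)+H(U_i|V_i,G_i,Z_i)\big]. \tag{7}$$

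*Combining the two.* Lemma 3, applied for each value of $(V_i,G_i,Z_i)$, gives

$$H(U_i|V_i,G_i,Z_i)+\mathrm E\log\beta_{U_i}(Y_i)\ge\mathrm E\Psi(P_i)-\gamma.$$

Together with (6) and (7), this yields

$$R+\epsilon_n+\lambda D_n+\mu B_n+\gamma\ge\frac1n\sum_i\big[I(V_i;S_i|Z_i)+H(G_i|V_i,Z_i)+\mathrm E\Psi(P_i)+\mu\mathrm E\Lambda(A_i,S_i,Y_i)\big].$$

Append to (5) the test channel that attains $\Psi(P_i)$. It depends only on $(Y_i,V_i,Z_i)$, so the resulting law is admissible. The $i$th summand equals $\rho+\lambda\mathrm Ed+\mu\mathrm E\Lambda$ for that law, and is therefore at least $J(\lambda,\mu)$. Letting $n\to\infty$ completes the proof. ∎

*Remark.* Property (5) still holds if $A_i$ may also depend on $Y^{i-1}$ and on private randomness. Theorems 1 and 2 are therefore unchanged by output feedback to the action encoder.

### D. Example

Take the binary example of [1]. Here $S\sim\mathrm{Bern}(1/2)$, there is no side information, and $Y=S\oplus A\oplus S_N$ with independent noise $S_N\sim\mathrm{Bern}(p)$, $p<1/2$. The cost is $\Lambda=a$. Let $g$ be constant, let $d$ be Hamming distortion, and write $H_2$ for the binary entropy function. Corollary 1 gives

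$$R(B,D)=\min\ \theta\big[1-H_2(\Delta)+H_2(p)-H_2(\delta_1)\big]+(1-\theta)\big[1-H_2(\delta_2)\big]. \tag{8}$$

The minimum is over $\theta\in[0,1]$, $\Delta,\delta_2\in[0,\frac12]$ and $\delta_1\in[0,p]$ with $\theta\Delta\le B$ and $\theta\delta_1+(1-\theta)\delta_2\le D$.

To see this, sort the values of $V$ as in [1, Lemma 1]. Each contributes $1-H(S|V=v)+I(Y;\hat Y|V=v)$.

- If $f(s,v)=s\oplus c$, then $Y=c\oplus S_N$. The contribution is at least the first bracket, with $\Delta$ and $\delta_1$ the conditional cost and distortion, truncated at $1/2$ and $p$.
- If $f(\cdot,v)$ is constant, then $H(Y|V=v)\ge H(S|V=v)$. The contribution is at least the second bracket, with $\delta_2$ the conditional distortion, truncated at $1/2$.

Concavity of $H_2$ merges the values of each kind. Equality is attained with two symmetric values of the first kind and one value for which $A=0$ and $S$ is uniform.

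For $D\le p$, (8) equals $R(B,0)-H_2(D)$, the lower bound obtained from (1) and Fano's inequality. For $B>0$ and $p<D\le1/2$ it is strictly larger, because equality would require $\theta>0$ and $\delta_1=D$.

## IV. The single-letter bound is not always tight

**Theorem 3.** *For every integer $k\ge2$ and every $\eta>0$ there is a finite system, with no side information, constant $g$, $|\mathcal S|\ge2$ and $|\mathcal Y|\le|\mathcal S|^{k+\eta}$, such that*

$$R(0,0)\le\frac{1+\eta}{k}\log|\mathcal S|,\qquad R_j(0,0)\ge\frac{1-\eta}{j}\log|\mathcal S|\quad\text{for all }j\ge1.$$

*Remarks*

- Taking $k$ large shows that $R_j/R$ is unbounded over finite systems, for every fixed $j$.
- Taking $k=2$ gives $R_1-R\ge\frac{1-3\eta}{4+2\eta}\log q$ for $\eta<1/3$. The constant $1/2$ in Theorem 2 cannot be replaced by any constant below $1/4$.
- Without side information, the rates in [1, Theorems 5 and 6] are at least $R_1$ by data processing. Those schemes are therefore suboptimal as well.

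In the construction, the compressor may describe any one of several hashes of the action, and the channel noise decides which hashes are allowed. We need the following list-recovery property of random codes (cf. [11]).

**Lemma 4.** *Let $0<\epsilon<1$ and $b=\lceil(k+2)/\epsilon\rceil$. Let $\mathcal T$ be a set of size $T$, and let $m\ge2T$. There are maps $\phi_t:[1:m]^k\to[1:m]$, $t\in\mathcal T$, with the following property. For every integer $1\le\ell\le m^{1-\epsilon}$, any $b$ distinct indices $t$, and any sets $E_t$ of size at most $\ell$, fewer than $b\ell$ tuples $a$ satisfy $\phi_t(a)\in E_t$ for all these indices.*

*Proof.* Choose all values $\phi_t(a)$ independently and uniformly. We may assume $|E_t|=\ell$. A union bound over $\ell$, the indices, the sets and $b\ell$ distinct tuples shows that the property fails with probability at most

$$\sum_{\ell\ge1}T^b\,m^{b\ell}\,m^{kb\ell}\,m^{-\epsilon b^2\ell}\le T^b\sum_{\ell\ge1}m^{-b\ell}<1.\qquad∎$$

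### A. The system

Take $\epsilon=\min(\eta,1)/3$, $b$ as above, and a prime $r\ge b/\epsilon$. Let $\mathcal T$ be the set of one-dimensional subspaces of $\mathbb F_r^{k+1}$, so that $T\ge b$. Let $\Theta\subset\mathcal T$ consist of those lying in a uniformly random $k$-dimensional subspace. Any $k$ possible values of $\Theta$ have a common element, while $\Pr(t\in\Theta)<1/r$ for each $t$.

Let $m$ be large and take maps $\phi_t$ from Lemma 4.

- The state is uniform on $[1:m]$.
- An action is a tuple $a\in[1:m]^k$. Its cost is 0 if $s$ is an entry of $a$, and 1 otherwise.
- The output is $Y=(A,\Theta)$, with $\Theta$ drawn independently of $(S,A)$.
- A reconstruction is a pair $(t,w)\in\mathcal T\times[1:m]$. Its distortion is 0 if $t\in\Theta$ and $w=\phi_t(A)$, and 1 otherwise.

Here $|\mathcal Y|=Tm^k$, and $T$ does not depend on $m$.

### B. Proof of achievability for Theorem 3

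In each group of $k$ letters, use the action $a=(S_1,\dots,S_k)$ at every letter. The compressor picks $t\in\Theta_1\cap\dots\cap\Theta_k$ and sends $(t,\phi_t(a))$. The decoder outputs this pair $k$ times. Cost and distortion are zero, and the rate is $(\log m+\log T)/k$.

### C. Proof of the lower bound on $R_j$

Consider an admissible law with zero cost and zero distortion. Condition on $V=v$, and let $\pi$ be the conditional law of $\hat Y$. Let $\kappa(a)$ be the $b$th largest of the numbers $\pi(t,\phi_t(a))$, $t\in\mathcal T$. Put

$$\omega(s)=\max\Big\{m^{-(1-\epsilon)},\ \max_{a\ni s}\kappa(a)\Big\}\le1,$$

where $a\ni s$ means that $s$ is an entry of $a$.

We first bound the sum of $\omega$. Let $m^{-(1-\epsilon)}\le x\le1$. Each set $\{w:\pi(t,w)>x\}$ has at most $\lfloor1/x\rfloor$ elements. By Lemma 4, at most $T^bb/x$ tuples have $\kappa(a)>x$, so at most $kT^bb/x$ states have $\omega(s)>x$. Integrating over $x$ gives, for large $m$,

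$$\sum_s\omega(s)\le m^\epsilon+kbT^b\ln m\le2m^\epsilon. \tag{9}$$

Given $Y$, the reconstruction lies in $\{(t,\phi_t(A)):t\in\Theta\}$. A law supported on a set $\Gamma$ has divergence at least $-\log\pi(\Gamma)$ from $\pi$. Hence

$$I(Y;\hat Y|V=v)\ge\mathrm E\Big[-\log\max_{t\in\Theta}\pi(t,\phi_t(A))\,\Big|\,V=v\Big]-\log T.$$

The set $\Theta$ is independent of $(V,S,A)$. With conditional probability at least $1-b/r\ge1-\epsilon$, it avoids the $b$ indices with the largest values of $\pi(t,\phi_t(A))$. In that event the maximum is at most $\kappa(A)$, and $\kappa(A)\le\omega(S)$ because the cost is zero. The maximum never exceeds 1. Therefore

$$\begin{aligned}I(Y;\hat Y|V=v)&\ge(1-\epsilon)\,\mathrm E[-\log\omega(S)|V=v]-\log T\\&\overset{(a)}{\ge}(1-\epsilon)\big(H(S|V=v)-\epsilon\log m-1\big)-\log T\\&\ge H(S|V=v)-2\epsilon\log m-\log(2T),\end{aligned}$$

where (a) follows from (9) and nonnegativity of divergence. Averaging over $v$ and adding $I(V;S)$ gives, for large $m$,

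$$R_1(0,0)\ge(1-2\epsilon)\log m-\log(2T)\ge(1-\eta)\log m.$$

Finally, any feasible law for the $j$-fold system satisfies

$$I(V;S^j)+I(Y^j;\hat Y^j|V)\ge I(V;S_1)+I(Y_1;\hat Y_1|V).$$

Its first coordinate has zero cost and distortion. It becomes admissible when $\hat Y_1$ is redrawn from $p(\hat y_1|y_1,v)$, which changes neither these constraints nor the right side. Thus $jR_j(0,0)\ge R_1(0,0)$. ∎

## V. Gaussian case

Let $(S,Z)$ be jointly Gaussian vectors, where $Z$ may be absent. Let

$$Y=F_1S+F_2A+W,$$

where $F_1,F_2$ are fixed matrices and $W$ is independent Gaussian noise. Both $(S,Z)$ and $W$ have mean zero and nonsingular covariance. Take $\Lambda=\|a\|^2$, $d=\|y-\hat y\|^2$ and $g$ constant.

**Theorem 4.** *For this system and $B,D>0$, $R(B,D)$ is the infimum of $I(V;S|Z)+I(Y;\hat Y|V,Z)$ over jointly Gaussian admissible laws with $A$ linear in $(S,V)$, $\mathrm E\|A\|^2\le B$ and $\mathrm E\|Y-\hat Y\|^2\le D$.*

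*Achievability.* If the rate is finite, so is $I(V;S)\le I(S;Z)+I(V;S|Z)$. Both covering statements in Section III-B hold on general alphabets when the mutual informations are finite. We make two changes to the scheme. An action sequence that costs more than $\mathrm E\Lambda+\delta$ is replaced by zero. One index is reserved for failures and is decoded as $\hat Y^n=0$. Then $\|Y^n\|^2/n$ is uniformly integrable, so failures add a vanishing amount to the distortion.

*Converse.* Put $\tilde S=S-\mathrm E[S|Z]$, which is independent of $Z$. Any code satisfies

$$\begin{aligned}nR&\ge I(S^n,W^n;\hat Y^n|Z^n)\\&=I(\tilde S^n;\hat Y^n,Z^n)+I(W^n;\hat Y^n,S^n,A^n,Z^n)\\&\ge n\big[I(\tilde S;\hat Y,Z)+I(W;\hat Y,S,A,Z)\big].\end{aligned}$$

In the last line the variables are taken at a uniformly random time, and we used that $\tilde S^n$ and $W^n$ are i.i.d.

Replace $(S,Z,W,A,\hat Y)$ by a zero-mean Gaussian vector with the same second moments. Cost and distortion are unchanged. Neither mutual information increases, because $\tilde S$ and $W$ are Gaussian and Gaussian laws maximize conditional differential entropy for given second moments.

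Along a code sequence achieving $(B,D)$, these moments are eventually bounded. Pass to a convergent subsequence. By lower semicontinuity of mutual information, the limiting Gaussian law meets both constraints and satisfies the same bound on $R$.

Under this law, $W$ is uncorrelated with $(S,A,Z)$ and $Z-\mathrm E[Z|S]$ is uncorrelated with $(S,A)$, since this was true for each code. Both relations are now independence relations. So $(S,Z,A,Y)$ obeys the model, and

$$R\ge I(S;\hat Y|Z)+I(W;\hat Y|S,A,Z). \tag{10}$$

We choose the auxiliary variable in the manner of Costa [12]. Write $\mathrm E[A|S,\hat Y,Z]=C_1S+C_2\hat Y+C_3Z$ and put $V=A-C_1S$. Then $V$ is a linear function of $(\hat Y,Z)$ plus a residual independent of $(S,\hat Y,Z)$. Hence $I(V;S|\hat Y,Z)=0$, and (10) becomes

$$\begin{aligned}R&\ge I(S;V,\hat Y|Z)+I(W;\hat Y|S,V,Z)\\&=I(V;S|Z)+I(S,W;\hat Y|V,Z)\\&\ge I(V;S|Z)+I(Y;\hat Y|V,Z).\end{aligned}$$

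Redrawing $\hat Y$ from $p(\hat y|y,v,z)$ makes the law admissible and preserves the last line and the distortion. ∎

**Corollary 2 (Scalar case).** *Let $Y=S+A+W$ with $S\sim\mathcal N(0,\sigma^2)$, $W\sim\mathcal N(0,\nu)$ and no side information. For $B,D>0$,*

$$R(B,D)=\log\frac\sigma x+\frac12\log^+\frac{(x-\sqrt B)_+^2+\nu}{D}, \tag{11}$$

*where $x=\min\big\{\sigma,\ \sqrt B+\max\big(\nu/\sqrt B,\ \sqrt{(D-\nu)_+}\big)\big\}$.*

*Proof.* Let $x^2=\mathrm{Var}(S|V)$, and let $c$ be the coefficient of $S$ in $A$. Then $c^2x^2\le B$, so

$$\mathrm{Var}(Y|V)=(1+c)^2x^2+\nu\ge(x-\sqrt B)_+^2+\nu.$$

Equality holds for $A=-\min(1,\sqrt B/x)(S-\mathrm E[S|V])$. Thus $R(B,D)$ is the minimum of (11) over $0<x\le\sigma$.

The $\log^+$ term vanishes exactly when $D\ge\nu$ and $x\le\sqrt B+\sqrt{D-\nu}$, and (11) is decreasing there. Elsewhere, (11) decreases up to $\sqrt B+\nu/\sqrt B$ and increases afterwards. ∎

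## VI. Conclusion and future directions

With side information at both ends, the lossless formula of [1] extends exactly to lossy reconstruction for finite systems with cells of size at most two, and for quadratic Gaussian systems. It does not extend to all finite systems. Its worst-case excess rate grows logarithmically with the output alphabet.

We have not determined the smallest output alphabet for which $R<R_1$, or the best constant between $1/4$ and $1/2$ in Theorem 2. It also remains open whether the one-bit gap for Hamming distortion can be removed, and what the lossy rate is when only the decoder has side information.

## Appendix

### A. Proof of Lemma 1

Given $V=v$, an admissible law is specified by $p(s,a|v)$ and $p(\hat y|y,z,v)$, which range over a compact set. The following are continuous functions of this pair: the pmf $p(s|v)$, the conditional cost, the conditional distortion, and

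$$H(S|Z)-H(S|Z,V=v)+I(Y;G,\hat Y|Z,V=v).$$

Their averages over $v$ are $p(s)$, $\mathrm E\Lambda$, $\mathrm Ed$ and $\rho$. The attainable triples $(\rho,\mathrm E\Lambda,\mathrm Ed)$ therefore form a section of the convex hull of a compact set. This section is compact and convex, so the minima are attained, and the minimax theorem gives (3). The value $\lambda=0$ may be omitted because $J$ is continuous.

As in [1], write $A=f(S,V,X)$ with $X$ finite and independent of $(S,V,Z)$. Replace $V$ by $(V,X)$ and keep the test channel. This preserves the cost, the distortion, $I(V;S|Z)$ and $H(G,\hat Y|Y,V,Z)$, and it does not increase $H(G,\hat Y|V,Z)$.

Finally, optimize the weights $p(v)$ alone. This is a linear program with $|\mathcal S|+2$ constraints, so it has a solution with at most that many nonzero weights. ∎

### B. Proof of Lemma 2

Parts 1 and 2 rest on two known facts: monotone norms in the plane are D-norms, and so is the Euclidean norm [6], [7]. We prove the finite versions that we need.

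*Part 1.* A cell of size one is trivial. On a cell of size two, $\psi(x)=N(1,x)$ is convex and nondecreasing for $x\ge0$. It has finitely many linear pieces, being the value of a linear program. Hence

$$\psi(x)=\alpha+\alpha'x+\sum_jc_j\max(x_j,x),$$

where $\alpha'\ge0$ is the initial slope and $c_j>0$ is the jump in slope at $x_j>0$.

Since $\psi(x)/x\to N(0,1)$, we have $\psi(x)=\alpha+xN(0,1)$ for large $x$. Monotonicity gives $\psi(x)\ge N(0,x)$, so $\alpha\ge0$. By homogeneity and continuity,

$$N(h_0,h_1)=\alpha|h_0|+\alpha'|h_1|+\sum_jc_j\max(x_j|h_0|,|h_1|),$$

which has the form (4).

*Part 2.* John's theorem [13] states that the unit ball of a norm $N$ in dimension at most $q$ contains a unique ellipsoid of maximal volume. The norm $\|\cdot\|$ of this ellipsoid satisfies

$$\|h\|/\sqrt q\le N(h)\le\|h\|.$$

Our $N$ is invariant under sign changes of the coordinates. By uniqueness so is the ellipsoid, and thus $\|h\|^2=\sum_yw_y^2h(y)^2$ with $w_y>0$.

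Let $\xi_u(y)$ be i.i.d. with $\Pr(\xi\le x)=e^{-1/x^2}$ for $x>0$, so that $\mathrm E\xi=\sqrt\pi$. Multiplying distribution functions shows that $\max_y\xi_u(y)w_y|h(y)|$ has the law of $\|h\|\xi$. By the strong law of large numbers, almost surely

$$\frac1{L\sqrt\pi}\sum_{u=1}^L\max_y\ \xi_u(y)w_y|h(y)|\ \longrightarrow\ \|h\|$$

for all rational $h$. These functions are convex, so the convergence is uniform on the unit sphere. Fix such a realization and $\delta\in(0,1)$. For large $L$, dividing the left side by $(1+\delta)\sqrt q$ gives a norm (4) with

$$N_0\le N\le\frac{1+\delta}{1-\delta}\sqrt q\,N_0.$$

*Part 3.* Put $\epsilon=2^{-\lambda}$ and $r=\lceil1/\epsilon\rceil$. Let $\phi$ be a uniformly random map from the cell to $[1:r]$. With an empty maximum read as zero, define

$$N_0(h)=\frac12\,\mathrm E\sum_{j=1}^r\max_{y:\,\phi(y)=j}|h(y)|.$$

This has the form (4). For $h=K(\cdot,\hat y)$ the sum is at most $1+(r-1)\epsilon\le2$, so $N_0(K(\cdot,\hat y))\le1$. Monotonicity and the triangle inequality then give $N_0\le N$.

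For the other direction, put $\tau=2N_0(h)$ and let $E$ be a nonempty subset of the cell. Bound the maximum over each bin from below by the average over its members in $E$. Jensen's inequality gives

$$\tau\ge\sum_{y\in E}|h(y)|\ \mathrm E\frac1{|E\cap\phi^{-1}(\phi(y))|}\ge\frac{\sum_{y\in E}|h(y)|}{1+(|E|-1)\epsilon}. \tag{12}$$

Let $\pi(y)=(|h(y)|-\epsilon\tau)_+/(1-\epsilon)$ on the cell and $\pi=0$ elsewhere. If $\pi\ne0$, applying (12) to its support gives $\sum_y\pi(y)\le\tau$. Increase $\pi$ until its total mass is $\tau$. Then

$$\sum_{\hat y}\pi(\hat y)K(y,\hat y)=\epsilon\tau+(1-\epsilon)\pi(y)\ge|h(y)|,$$

so $N(h)\le\tau=2N_0(h)$. ∎
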